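\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\Ser}{\mathcal{S}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[The stochastic proximal point method with dependent samples]{Weak convergence of the stochastic proximal point method with dependent samples in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke recently showed that the stochastic proximal point method converges weakly almost surely in every separable Hadamard space, provided that the samples are independent, the step sizes are square summable and the growth coefficient of the integrand is square integrable. We replace these three hypotheses by one weaker condition, which links the step sizes, the tail of the growth coefficient and the $\beta$-mixing rate of the samples. The condition is exact: for every triple of such data that violates it, there is a divergent example on the real line. If all tangent cones are flat, as in Hilbert spaces and Hadamard manifolds, the same condition suffices for the larger class of $\alpha$-mixing samples. This last result fails in general Hadamard spaces, where a reversible Markov chain with spectral gap arbitrarily close to one can drive the iterates to infinity. The convergence proofs rest on an almost sure convergence theorem for series of slowly varying random functions evaluated along a mixing sequence.
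\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Many problems in stochastic optimization ask for a minimizer of a mean
\[
F(x):=\int f(e,x)\,d\mu(e)
\]
of convex functions, where $\mu$ is accessible only through samples. The stochastic proximal point method responds to each new sample $e$ with one proximal step for $f(e,\cdot)$. For linear spaces, see Bertsekas \cite{Bertsekas2011} and Bianchi \cite{Bianchi2016}. A proximal step needs nothing but a metric, so the method is also available in Hadamard spaces, the complete geodesic spaces of nonpositive curvature. Following his work on the deterministic method \cite{Bacak2013} and on finite sums \cite{Bacak2014b}, Ba\v{c}\'ak \cite{Bacak2018} proved almost sure convergence when the space is locally compact. He asked in \cite{Bacak2023} whether weak convergence holds without compactness, and Pischke \cite{Pischke2026a} answered this positively.

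These results require independent samples. In applications, the samples are often produced by a Markov chain Monte Carlo scheme, by a random walk through a network, or by a time series. For instance, one of the examples in \cite{Bacak2018} is the computation of posterior means and medians of phylogenetic trees, and such posteriors are usually sampled by Markov chains. The next sample is then correlated with the current iterate, and the supermartingale inequality behind the existing proofs is lost. We determine how much dependence the method tolerates. The answer turns out to involve the geometry of the space.

\subsection{Main results and related work}

Let $(X,d)$ be a separable Hadamard space, and let $(\Omega,\mathcal F,\PP)$ and $(E,\mathcal E,\mu)$ be probability spaces, the second of them complete. Let $f:E\times X\to(-\infty,+\infty]$ be a normal convex integrand: it is jointly measurable, and each $f(e,\cdot)$ is proper, convex and lower semicontinuous (lsc). From a point $x_0\in X$, step sizes $\lambda_n>0$ for $n\in\NN=\{0,1,\dots\}$, and samples $\xi_1,\xi_2,\ldots:\Omega\to E$, the method produces
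\[
x_{n+1}:=\argmin_{y\in X}\Big\{f(\xi_{n+1},y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\}.\tag{SPPA}\label{SPPA}
\]
Our basic assumption is that
\[
F\text{ is proper},\quad Z:=\argmin F\neq\emptyset,\quad\text{each $\xi_n$ has law $\mu$},\quad\sum_{n}\lambda_n=\infty.\tag{A1}\label{A1}
\]
We also use Ba\v{c}\'ak's growth condition, without its requirement of a second moment: for some $p\in X$, some measurable $L:E\to[1,\infty)$ and almost every $e$,
\[
f(e,x)-f(e,y)\le L(e)(1+d(x,p))\,d(x,y)\qquad(x,y\in X).\tag{A2}\label{A2}
\]
The normalization $L\geq1$ is no restriction. The result we improve reads as follows.

\begin{theorem}[Theorem 1.2 in \cite{Pischke2026a}]\label{thm:old}
Assume \eqref{A1} and \eqref{A2}. If the $\xi_n$ are independent, $\sum_n\lambda_n^2<\infty$ and $\int L^2d\mu<\infty$, then $(x_n)$ converges weakly almost surely (a.s.) to a $Z$-valued random variable.
\end{theorem}

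To measure dependence, let $\FF_m:=\sigma(\xi_1,\dots,\xi_m)$, with $\FF_0$ trivial, and put
\[
\beta_k:=\sup_{m\in\NN}\ \sup_{C\in\FF_m\otimes\mathcal E}\big|\PP\{\omega:(\omega,\xi_{m+k}(\omega))\in C\}-(\PP\otimes\mu)(C)\big|\qquad(k\geq1).
\]
Define $\alpha_k\le\beta_k$ in the same way, using only rectangles $C$. As they involve a single future sample, these numbers are at most the usual coefficients of absolute regularity and of strong mixing, respectively. We do not assume stationarity.

A \emph{mixing rate} is a nonincreasing sequence $b=(b_k)_{k\in\NN}$ with $b_0=1$ and $b_k\to0$. A \emph{tail profile} is a nonincreasing integrable function $Q:(0,1)\to[1,\infty)$. We say that $Q$ \emph{dominates} $L$ if $\mu(L>s)\le|\{u:Q(u)>s\}|$ for all $s\geq0$, where $|\cdot|$ is Lebesgue measure. The best choice of $Q$ is the nonincreasing rearrangement of $L$. With $\lambda_i:=0$ for $i<0$, set
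\[
\tau(u):=\min\{k:b_k\le u\},\qquad\Lambda_n(u):=\sum_{n-\tau(u)<i\le n}\lambda_i\qquad(0<u<1).
\]
Thus $\Lambda_n(u)$ is the total step size spent during the last mixing time at accuracy $u$. Our condition is
\[
\Ser(\lambda,Q,b):=\sum_{n\in\NN}\lambda_n\int_0^1Q(u)\min\{1,Q(u)\Lambda_n(u)\}\,du<\infty.\tag{A3}\label{A3}
\]

\begin{theorem}\label{thm:beta}
Let $X$ be a separable Hadamard space and assume \eqref{A1} and \eqref{A2}. Suppose that \eqref{A3} holds for a tail profile $Q$ dominating $L$ and a mixing rate $b$ with $\beta_k\le b_k$ for all $k\geq1$.

Then $(x_n)$ converges weakly a.s.\ to a $Z$-valued random variable. Moreover, $F(x_n)\to\min F$ and $\sum_n\lambda_n(F(x_n)-\min F)<\infty$ a.s.
\end{theorem}

For independent samples we may take $\tau\equiv1$. Then $\Ser\le\sum_n\lambda_n^2\int Q^2$, and we recover Theorem \ref{thm:old}. The following converse, in which no regularity of the step sizes is assumed, shows that \eqref{A3} describes exactly the triples $(\lambda,Q,b)$ that guarantee convergence.

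\begin{theorem}\label{thm:sharp}
Let $(\lambda_n)$ be any positive sequence, $Q$ any tail profile and $b$ any mixing rate with $\Ser(\lambda,Q,b)=\infty$. Let $X=E=\RR$, $f(e,x):=ex$ and $L(e):=\max\{1,|e|\}$.

Then there is a stationary sequence $(\xi_n)$ with mean zero such that $Q$ dominates $L$, $\beta_k\le b_k$ for all $k\geq1$, and $(x_n)$ diverges a.s. In this example \eqref{A1} and \eqref{A2} hold.
\end{theorem}

For the customary step sizes, the condition takes a simple form.

\begin{proposition}\label{prop:explicit}
Let $Q$ be a tail profile and $b$ a mixing rate.
\begin{enumerate}
\item If $\int_0^1\tau Q^2\,du<\infty$, then \eqref{A3} holds whenever $\sum_n\lambda_n^2<\infty$.
\item For $\lambda_n=(n+1)^{-1/q}$ with $1<q<2$, \eqref{A3} is equivalent to $\int_0^1\tau^{q-1}Q^q\,du<\infty$.
\item For $\lambda_n=(n+1)^{-1}$, \eqref{A3} is equivalent to $\int_0^1Q\log(1+\tau Q)\,du<\infty$.
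\end{enumerate}
\end{proposition}

For example, if $\beta_k$ decays geometrically and $\int L^2\log L\,d\mu<\infty$, then all step sizes allowed in Theorem \ref{thm:old} remain allowed. If $Q$ is bounded, $b_k=(k+1)^{-s}$ and $\lambda_n=(n+1)^{-a}$ with $a\le1$, then \eqref{A3} holds exactly for $a>\max\{1/2,1/(1+s)\}$. For bounded $Q$ and $a=1$, even $b_k=O((\log k)^{-1-\delta})$ with $\delta>0$ is enough. We also obtain a Markovian version of the result on random splitting in \cite[Theorem 1.3]{Pischke2026a}.

\begin{corollary}\label{cor:split}
Let $f_1,\dots,f_N$ be convex functions on a separable Hadamard space, each real-valued and satisfying the inequality in \eqref{A2}, such that $\sum_kf_k$ has a minimizer. Let $(\xi_n)$ be an irreducible aperiodic Markov chain on $\{1,\dots,N\}$ with a doubly stochastic transition matrix and any initial law. If $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$, then \eqref{SPPA} with $f(k,\cdot):=f_k$ converges weakly a.s.\ to a random minimizer of $\sum_kf_k$.
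\end{corollary}

In infinite dimensions, $\beta$-mixing is a real restriction. The transition probabilities of an infinite product of Markov chains, for instance, can be singular to the invariant law even when the product has a spectral gap. It is therefore natural to ask whether $\alpha_k$ can take the place of $\beta_k$. Following Gong, Wu and Yu \cite{GongWuYu2021}, call $X$ a \emph{Hilbert-Hadamard space} if each of its tangent cones embeds isometrically into a Hilbert space. Examples are Hilbert spaces, Hadamard manifolds of finite or infinite dimension, and their closed convex subsets.

\begin{theorem}\label{thm:alpha}
Let $X$ be a separable Hilbert-Hadamard space and assume \eqref{A1} and \eqref{A2}. Suppose that \eqref{A3} holds for a tail profile $Q$ dominating $L$ and a mixing rate $b$ with $\alpha_k\le b_k$ for all $k\geq1$.

Then $(x_n)$ converges weakly a.s.\ to a $Z$-valued random variable.
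\end{theorem}

By Theorem \ref{thm:sharp}, condition \eqref{A3} is exact here as well. The geometric assumption cannot simply be dropped, whatever the step sizes.

\begin{theorem}\label{thm:expander}
Let $\theta\in(0,1)$ and let $(\lambda_n)$ be positive with $\sum_n\lambda_n=\infty$. There exist a separable Hadamard space $X$, a normal convex integrand $f$ and a stationary reversible Markov chain $(\xi_n)$ with marginal law $\mu$ such that:
\begin{enumerate}
\item each $f(e,\cdot)$ is $1$-Lipschitz, and $F$ has a unique minimizer $o$;
\item the transition operator has norm at most $\theta$ on the mean-zero functions in $L^2(\mu)$, so that $\alpha_k\le\theta^k$;
\item $d(x_n,o)\to\infty$ a.s., for every starting point.
\end{enumerate}
\end{theorem}

To our knowledge, Theorems \ref{thm:beta} and \ref{thm:alpha} are new in Hilbert spaces too. The ergodic theorem of Bianchi \cite{Bianchi2016} and the recent Euclidean theorem of Madariaga \cite{Madariaga2026} allow integrands not covered by \eqref{A2}, but both use independent samples and square-summable steps. For dependent samples in linear spaces, Duchi, Agarwal, Johansson and Jordan \cite{Duchi2012} bound the error of averaged mirror descent; see also Fort, Juditsky and Liang \cite{Fort2026}. Paul and Bhatnagar \cite{PaulBhatnagar2026} prove almost sure convergence of mirror descent to the stationary set under Markov noise. In curved spaces, the work on dependent data that we know of concerns means \cite{Antezana2023,RicoSchoetz2026}.

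On the probabilistic side, the closest results are the strong laws of Berbee \cite{Berbee1987} and Rio \cite{Rio1995} for real mixing sequences. The integral in Proposition \ref{prop:explicit}(2) is Rio's condition for the Marcinkiewicz--Zygmund law, which he showed to be optimal for power-type mixing rates. The integral in (1) is the central limit condition of Doukhan, Massart and Rio \cite{DMR1994}. Theorem \ref{thm:beta} thus says that a nonsmooth iteration in an arbitrary separable Hadamard space needs no more than a real random series does.

The main new tool is Lemma \ref{lem:series}, a convergence theorem for centred series in which the summed function depends on the past but changes slowly. After a logarithmic change of the Lyapunov function, it replaces both the Robbins--Siegmund theorem and the two-series theorem used in \cite{Pischke2026a}. Comparing the current iterate with an earlier one is standard for dependent data (see \cite{Duchi2012}), and the balancing of the time lag against a truncation level follows Rio \cite{Rio1995,Rio2017}. The passage from summability to convergence of the function values adapts the use made in \cite{Pischke2026a} of a lemma of Alber, Iusem and Solodov \cite{AIS1998}. For Theorem \ref{thm:alpha}, we apply the series lemma to affine minorants of $f$ in tangent cones. Theorem \ref{thm:expander} uses cones over expanders of large girth, a construction due to Gromov \cite{Gromov2003} and Kondo \cite{Kondo2012}.

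\section{Preliminaries}

Our references for the geometry are \cite{Bacak2014a,BH1999}. A Hadamard space is a complete geodesic space in which
\begin{equation}\label{eq:CN}
d^2(\gamma(t),x)\le(1-t)d^2(\gamma(0),x)+td^2(\gamma(1),x)-t(1-t)d^2(\gamma(0),\gamma(1))
\end{equation}
for each point $x$, each constant-speed geodesic $\gamma:[0,1]\to X$ and each $t\in[0,1]$. For a bounded sequence $(x_n)$, the function $\rho(y):=\limsup_nd^2(x_n,y)$ has a unique minimizer $w$, the asymptotic center, and \eqref{eq:CN} gives
\begin{equation}\label{eq:center}
\rho(y)\ge\rho(w)+d^2(w,y)\qquad(y\in X).
\end{equation}
Weak convergence to $w$ means that all subsequences have asymptotic center $w$. Weak limits of subsequences are called weak cluster points, and every bounded sequence has one. Convex lsc functions are lsc along weakly convergent sequences \cite[Lemma 3.1]{Bacak2013}.

Let $g$ be proper, convex and lsc, and let $\lambda>0$. The unique minimizer $x^+$ of $g+d^2(x,\cdot)/(2\lambda)$ is a nonexpansive function of $x$, and by \cite[Lemma 2.2.23]{Bacak2014a},
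\begin{equation}\label{eq:prox}
d^2(x^+,y)\le d^2(x,y)-2\lambda\,(g(x^+)-g(y))\qquad(y\in X).
\end{equation}
In particular, $x^+=x$ exactly when $x$ minimizes $g$. The proximal map of a normal convex integrand is jointly measurable (see \cite[Section 1.2]{Pischke2026a}), so $x_n$ is $\FF_n$-measurable.

Fix $v\in X$ and let $\gamma_x:[0,1]\to X$ be the geodesic from $v$ to $x$. Its initial velocity in the tangent cone $T_vX$ is denoted by $\log_vx$. The map $\log_v$ is nonexpansive, and the vectors $t\log_vx$ with $t\geq0$ are dense in $T_vX$. If $X$ is a separable Hilbert-Hadamard space, we identify $T_vX$ with a closed convex cone in a separable Hilbert space $H_v$. Then $\|\log_vx\|=d(v,x)$ and
\begin{equation}\label{eq:tangent}
\begin{gathered}
\lim_{s\downarrow0}s^{-1}d(\gamma_x(ts),\gamma_y(t's))=\|t\log_vx-t'\log_vy\|,\\
\frac{d}{ds}\Big|_{s=0+}\frac12d^2(y,\gamma_x(s))=-\langle\log_vy,\log_vx\rangle,
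\end{gathered}
\end{equation}
the second identity being the first variation formula; see \cite[Chapter II.3]{BH1999}.

We use the following four classical results.

\emph{Grothendieck's inequality} (see \cite{Pisier2012}). If a finite real matrix satisfies $|\sum a_{ij}s_it_j|\le1$ for all signs $s_i,t_j$, then $|\sum a_{ij}\langle u_i,v_j\rangle|\le2$ for all $u_i,v_j$ in the unit ball of a Hilbert space.

\emph{Strassen's theorem} \cite[Theorem 1]{Strassen1965}. Let $P_e$, $e\in E$, be sublinear functions on a separable Hilbert space $H$, measurable in $e$, with $|P_e(\eta)|\le M(e)\|\eta\|$ for an integrable $M$. If $a\in H$ satisfies $\langle a,\cdot\rangle\le\int P_e\,d\mu(e)$, then $a=\int\phi\,d\mu$ for a measurable $\phi:E\to H$ with $\langle\phi(e),\cdot\rangle\le P_e$ for almost every $e$.

\emph{The Mecke formula and the Poincar\'e inequality} \cite[Theorems 4.1 and 18.7]{LastPenrose2018}. If $\Pi$ is a Poisson process with diffuse $\sigma$-finite intensity $\nu$, then for measurable $\Psi\geq0$ and square-integrable $G(\Pi)$,
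\[
\EE\sum_{y\in\Pi}\Psi(y,\Pi)=\int\EE\Psi(y,\Pi\cup\{y\})\,d\nu,\qquad
\operatorname{Var}G(\Pi)\le\int\EE\big(G(\Pi\cup\{y\})-G(\Pi)\big)^2d\nu.
\]

\emph{Ramanujan graphs} \cite{LPS1988}. There are finite connected $6$-regular graphs of arbitrarily large girth whose simple random walk operator has norm at most $\sqrt5/3<1$ on mean-zero functions.

\section{Main results}

In Sections \ref{sec:key} and \ref{sec:conv} we assume \eqref{A1}--\eqref{A3}, with $Q$ dominating $L$. Setting $f(e,\cdot)=0$ on a $\mu$-null set, which a.s.\ does not affect the iterates, we may suppose that \eqref{A2} holds for every $e$. Then $f$ is finite. Since $L$ is integrable and $F$ is proper, each $f(\cdot,x)$ is integrable, and $F$ is convex and Lipschitz on bounded sets. We write
\[
\ell_n:=\lambda_nL(\xi_{n+1}),\qquad\psi(t):=\min\{t,t^2\},\qquad\varepsilon_n:=\int_0^1Q\min\{1,Q\Lambda_n\}\,du,
\]
and $\bar L:=\int L\,d\mu$. As $\Lambda_n\geq\lambda_n$, we have
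\begin{equation}\label{eq:psi}
\psi(\lambda_n)\le\EE\psi(\ell_n)\le\int_0^1\psi(\lambda_nQ)\,du\le\lambda_n\varepsilon_n.
\end{equation}
Hence $\lambda_n\to0$, and $\sum_n\psi(\ell_n)<\infty$ a.s.

\subsection{Key lemmas}\label{sec:key}

We treat two cases together: in case $(\beta)$ we assume $\beta_k\le b_k$ for all $k\geq1$, and in case $(\alpha)$ only $\alpha_k\le b_k$. We regard a map $g:\Omega\times E\to\RR$ as a random function on $E$, suppress $\omega$, and put
\[
\bar g(e):=g(e)-\int g\,d\mu.
\]
The first lemma is a known type of covariance inequality; see \cite{DehlingPhilipp1982,MPU1997,Rio2017}. We include a proof of the form we need.

\begin{lemma}\label{lem:cov}
Let $A>0$ be $\FF_m$-measurable and $B>0$ be $\mathcal E$-measurable and bounded, dominated by tail profiles $Q_A$ and $Q_B$ with respect to $\PP$ and $\mu$. In case $(\beta)$, let $g$ be $\FF_m\otimes\mathcal E$-measurable with $|g(e)|\le AB(e)$. In case $(\alpha)$, let $g(e)=\langle U,\phi(e)\rangle$, where $U$ and $\phi$ are $\FF_m$- and $\mathcal E$-measurable maps into a separable Hilbert space with $\|U\|\le A$ and $\|\phi\|\le B$. Then
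\[
|\EE\bar g(\xi_{m+k})|\le8\int_0^{b_k}Q_AQ_B\,du\qquad(k\geq1).
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_{m+k}$ and first let $A=B=1$. In case $(\beta)$, the definition of $\beta_k$ gives $|\EE\bar g(\xi)|\le2b_k$. In case $(\alpha)$, we may assume by approximation that $U$ and $\phi$ take values $u_i$ and $v_j$ on finite partitions $(A_i)$ and $(B_j)$. Then $\EE\bar g(\xi)=\sum a_{ij}\langle u_i,v_j\rangle$ with $a_{ij}=\PP(A_i\cap\{\xi\in B_j\})-\PP(A_i)\mu(B_j)$. Grouping equal signs gives $|\sum a_{ij}s_it_j|\le4b_k$, so $|\EE\bar g(\xi)|\le8b_k$ by Grothendieck's inequality.

In general, $g=\int_0^\infty\!\int_0^\infty g_{s,t}\,ds\,dt$ with $g_{s,t}:=g\,1_{\{A>s\}}1_{\{B>t\}}/(AB)$. The first part applies to $g_{s,t}$, and $|g_{s,t}|\le1_{\{A>s\}}1_{\{B>t\}}$. Therefore
\[
|\EE\bar g_{s,t}(\xi)|\le8\min\{b_k,\PP(A>s),\mu(B>t)\}\le8\int_0^{b_k}1_{\{Q_A>s\}}1_{\{Q_B>t\}}\,du.
\]
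Now integrate over $s$ and $t$.
\end{proof}

In case $(\beta)$, call a sequence of $\FF_n\otimes\mathcal E$-measurable functions $g_n$ \emph{admissible with constant $K$} if
\begin{equation}\label{eq:slow}
|g_n(e)|\le KL(e)\qquad\text{and}\qquad|g_{n+1}(e)-g_n(e)|\le K\ell_nL(e).
\end{equation}
In case $(\alpha)$ we require more, namely that $g_n(e)=\langle U_n,\phi(e)\rangle$ in a separable Hilbert space, where $U_n$ is $\FF_n$-measurable, $\phi$ is measurable, and
\[
\|\phi\|\le L,\qquad\|U_n\|\le K,\qquad\|U_{n+1}-U_n\|\le K\ell_n.
\]
In both cases the constant sequence $g_n=L$ is admissible. Also, if $(w_n)$ is real and adapted with $|w_n|\le K'$ and $|w_{n+1}-w_n|\le K'\ell_n$, then $(w_ng_n)$ is admissible with constant $2KK'$.

\begin{lemma}\label{lem:bias}
If $(g_n)$ is admissible with constant $K$, then $|\EE\bar g_n(\xi_{n+1})|\le18K\varepsilon_n$ for all $n$.
\end{lemma}

\begin{proof}
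Assume $K=1$ and fix $n$. The function $Q\Lambda_n$ is nonincreasing. If it exceeds $1$ on all of $(0,1)$, then $\varepsilon_n=\int Q\geq\bar L$, and the trivial bound $2\bar L$ suffices. Otherwise take any $u_0\in(0,1)$ with $Q(u_0)\Lambda_n(u_0)\le1$, and put
\[
t:=Q(u_0),\qquad j:=\min\{n,\tau(u_0)-1\},\qquad g_m':=g_m\min\{1,t/L\}.
\]
We estimate the contributions to $|\EE\bar g_n(\xi_{n+1})|$ of the three parts of
\[
g_n=(g_n-g_n')+g'_{n-j}+\sum_{k=1}^j(g'_{n-k+1}-g'_{n-k}).
\]
Since $|g_n-g_n'|\le(L-t)^+$, the first part contributes at most $2\int_0^1(Q-t)^+\le2\int_0^{u_0}Q$.

If $j=n$, the second part is deterministic and contributes nothing. Otherwise $b_{j+1}\le u_0$, and Lemma \ref{lem:cov} with $A=1$ and $B=t$ bounds its contribution by $8tu_0\le8\int_0^{u_0}Q$.

The $k$-th term of the third part is $\FF_{n-k+1}\otimes\mathcal E$-measurable. After dividing it by $\lambda_{n-k}$, we apply Lemma \ref{lem:cov} with $A=L(\xi_{n-k+1})$ and $B=\min\{L,t\}$. Since $u<b_k$ is equivalent to $k<\tau(u)$, the third part contributes at most
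\begin{align*}
8\sum_{k=1}^j\lambda_{n-k}\int_0^{b_k}Q\min\{Q,t\}\,du
&\le8\int_0^1Q\min\{Q,t\}\min\{\Lambda_n,\Lambda_n(u_0)\}\,du\\
&\le8\int_0^{u_0}Q\,du+8\int_{u_0}^1Q^2\Lambda_n\,du.
\end{align*}
The total is at most $18(\int_0^{u_0}Q+\int_{u_0}^1Q^2\Lambda_n)$. This tends to $18\varepsilon_n$ as $u_0$ decreases to $\inf\{u:Q(u)\Lambda_n(u)\le1\}$.
\end{proof}

To pass from expectations to paths, we observe that the partial sums of the series, and their distances from their running maximum, are themselves slowly varying. They can therefore be fed back into Lemma \ref{lem:bias}. The argument is in the spirit of the Garsia-type proofs of maximal inequalities in \cite{Rio2017}.

\begin{lemma}\label{lem:series}
If $(g_n)$ is admissible, then $\sum_n\lambda_n\bar g_n(\xi_{n+1})$ converges a.s.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants depending only on $K$ and $\bar L$. The variable $\zeta_n:=\lambda_n\bar g_n(\xi_{n+1})$ is $\FF_{n+1}$-measurable, and $|\zeta_n|\le C\ell_n$ because $L\geq1$. Fix $N$, put $S_n=W_n=0$ for $n\le N$, and for $n\geq N$ let
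\[
S_{n+1}:=S_n+\zeta_n,\qquad W_{n+1}:=(W_n-\zeta_n)^+.
\]
By induction, $S_n+W_n=\max_{k\le n}S_k$.

The function $\varphi(s):=\sqrt{1+s^2}-1$ has $|\varphi'|\le1$ and $0\le\varphi''\le1$. Hence
\[
\varphi(s+t)\le\varphi(s)+\varphi'(s)t+2\psi(|t|).
\]
Also $\varphi(s^+)\le\varphi(s)$. With $\Phi_n:=\varphi(S_n)+\varphi(W_n)$ and $w_n:=\varphi'(S_n)-\varphi'(W_n)$, we obtain
\[
\Phi_{n+1}\le\Phi_n+w_n\zeta_n+C\psi(\ell_n)\qquad(n\geq N).
\]
The sequence $(w_n)$ is adapted, with $|w_n|\le2$ and $|w_{n+1}-w_n|\le2|\zeta_n|$. So $(w_ng_n)$ is admissible with a constant independent of $N$, and Lemma \ref{lem:bias} yields $|\EE[w_n\zeta_n]|\le C\lambda_n\varepsilon_n$. Together with \eqref{eq:psi}, this gives $\EE\Phi_n\le C\sum_{k\geq N}\lambda_k\varepsilon_k$ for all $n$.

If $\max_{k\le n}S_k>\delta>0$, then $S_n$ or $W_n$ exceeds $\delta/2$, so $\Phi_n\geq\varphi(\delta/2)$. We apply Markov's inequality, let $n\to\infty$, and repeat the argument for $(-g_n)$. The result is
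\[
\PP\Big(\sup_{n\geq N}\Big|\sum_{k=N}^n\zeta_k\Big|>\delta\Big)\le\frac{C}{\varphi(\delta/2)}\sum_{k\geq N}\lambda_k\varepsilon_k.
\]
By \eqref{A3}, the right side tends to $0$ as $N\to\infty$. Hence the partial sums are a.s.\ Cauchy.
\end{proof}

The next lemma is our substitute for \cite[Lemma 3.4]{Pischke2026a}.

\begin{lemma}\label{lem:tauber}
Let $(g_n)$ be admissible. Suppose that a.s.\ $\lambda_ng_n(\xi_{n+1})\le s_n$ for all $n$, where the real series $\sum_ns_n$ converges a.s. Then $\limsup_n\int g_n\,d\mu\le0$ a.s.
\end{lemma}

\begin{proof}
Put $m_n:=\int g_n\,d\mu$, so that $|m_{n+1}-m_n|\le K\bar L\ell_n$. By Lemma \ref{lem:series}, a.s.\ $\lambda_nm_n\le s_n'$ for a convergent series $\sum_ns_n'$, and $\sum_n(\ell_n-\bar L\lambda_n)$ converges. Fix such an outcome and $\delta>0$. Let $I_n$ be the shortest integer interval starting at $n$ with $\sum_{k\in I_n}\lambda_k\geq\delta$. Since $\lambda_n\to0$, we have $\sum_{I_n}\lambda_k\to\delta$, and hence $\sum_{I_n}\ell_k\to\bar L\delta$. Moreover,
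\[
\Big(m_n-K\bar L\sum_{k\in I_n}\ell_k\Big)\sum_{k\in I_n}\lambda_k\le\sum_{k\in I_n}\lambda_km_k\le\sum_{k\in I_n}s_k'\longrightarrow0.
\]
Thus $\limsup_nm_n\le K\bar L^2\delta$, and $\delta$ was arbitrary.
\end{proof}

Finally, we record the usual Opial argument, separated from the supermartingale hypothesis under which it appears in \cite[Lemma 3.1]{Pischke2026a}.

\begin{lemma}\label{lem:opial}
Suppose that $d(x_n,z)$ converges a.s.\ for each $z\in Z$, and that a.s.\ all weak cluster points of $(x_n)$ lie in $Z$. Then $(x_n)$ converges weakly a.s.\ to a $Z$-valued random variable.
\end{lemma}

\begin{proof}
Using a countable dense subset of $Z$, we find an event of probability one on which $D(z):=\lim_nd^2(x_n,z)$ exists for all $z\in Z$ and all weak cluster points lie in $Z$. We work on this event. For two weak cluster points $w,w'$, \eqref{eq:center} gives $D(w')\geq D(w)+d^2(w,w')$, as well as the inequality with $w,w'$ exchanged. So there is exactly one, say $w$. Any subsequence $(x_{n_k})$ has a further subsequence converging weakly to $w$. Hence $\limsup_kd^2(x_{n_k},y)\geq D(w)$ for all $y$, which says that $w$ is its asymptotic center.

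For measurability, let $(y_i)$ be dense in $X$ and $\rho(y):=\limsup_nd^2(x_n,y)$. Let $w_k$ be the first $y_i$ with $\rho(y_i)<\inf_j\rho(y_j)+1/k$. Then $w_k$ is measurable, and $w_k\to w$ by \eqref{eq:center}.
\end{proof}

\subsection{Derivation of the convergence results}\label{sec:conv}

The iterates are not known to be bounded in advance, so we normalize the integrand. For $z\in Z$ put
\[
r(x):=\sqrt{1+d^2(x,z)},\qquad h(e,x):=\frac{f(e,x)-f(e,z)}{r^2(x)},\qquad V_n:=\log r^2(x_n).
\]
The function $r\geq1$ is $1$-Lipschitz. With $c:=2+d(z,p)$, condition \eqref{A2} implies
\begin{equation}\label{eq:growth}
f(e,x)-f(e,y)\le cL(e)r(x)d(x,y),\qquad|h(e,x)|\le cL(e).
\end{equation}
The first part of the next lemma is a pathwise logarithmic form of the basic estimate in \cite{Bacak2018}.

\begin{lemma}\label{lem:step}
For all $n$ the following hold.
\begin{enumerate}
\item $V_{n+1}\le V_n-2\lambda_nh(\xi_{n+1},x_n)+4c^2\psi(\ell_n)$.
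\item Let $G$ map $X$ into a normed space, with $\|G(x)\|\le Mr^2(x)$ and
\[
\|G(x)-G(y)\|\le M\max\{r(x),r(y)\}\,d(x,y)
\]
for all $x,y$. Then $\widehat G:=G/r^2$ satisfies $\|\widehat G(x_{n+1})-\widehat G(x_n)\|\le8cM\ell_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
From \eqref{eq:prox} with $y=x_n$ and \eqref{eq:growth} we get
\begin{equation}\label{eq:move}
d(x_n,x_{n+1})\le2c\,\ell_nr(x_n).
\end{equation}
Consequently $2\lambda_n(f(\xi_{n+1},x_n)-f(\xi_{n+1},x_{n+1}))\le4c^2\ell_n^2r^2(x_n)$, and \eqref{eq:prox} with $y=z$ gives
\[
r^2(x_{n+1})/r^2(x_n)\le1-2\lambda_nh(\xi_{n+1},x_n)+4c^2\ell_n^2.
\]
As $\log t\le t-1$, this proves (1) when $\ell_n\le1$. When $\ell_n>1$, we use \eqref{eq:move} and \eqref{eq:growth} instead:
\[
V_{n+1}-V_n\le2\log(1+2c\ell_n)\le4c\ell_n\le-2\lambda_nh(\xi_{n+1},x_n)+6c\ell_n.
\]
Since $6c\le4c^2$, (1) follows.

For (2), by \eqref{eq:move} it is enough to show $\|\widehat G(x)-\widehat G(y)\|\le4Md(x,y)/r(x)$. If $d(x,y)>r(x)/2$, this follows from $\|\widehat G\|\le M$. Otherwise $r(y)\le\frac32r(x)$, and
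\[
\|\widehat G(x)-\widehat G(y)\|\le\frac{\|G(x)-G(y)\|+M|r^2(y)-r^2(x)|}{r^2(x)}\le\Big(\frac32+\frac52\Big)M\frac{d(x,y)}{r(x)}.\qedhere
\]
\end{proof}

We will twice use the following consequence of part (1).
\begin{equation}\label{eq:principle}
\parbox{0.86\textwidth}{If $(g_n)$ is admissible and a.s.\ $h(\xi_{n+1},x_n)\geq\bar g_n(\xi_{n+1})$ for all $n$, then both $d(x_n,z)$ and $\sum_n\lambda_nh(\xi_{n+1},x_n)$ converge a.s.}
\end{equation}
Indeed, put $a_n:=2\lambda_n(h(\xi_{n+1},x_n)-\bar g_n(\xi_{n+1}))\geq0$. Then $V_{n+1}\le V_n-a_n+s_n$, where $\sum_ns_n$ converges a.s.\ by Lemma \ref{lem:series} and \eqref{eq:psi}. The sequence $V_n+\sum_{k<n}(a_k-s_k)$ is nonincreasing and bounded below. As $V_n\geq0$, it follows that $\sum_na_n<\infty$ and that $V_n$ converges. Another use of Lemma \ref{lem:series} completes the proof of \eqref{eq:principle}.

\begin{proof}[Proof of Theorem \ref{thm:beta}]
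Fix $z\in Z$ and let $g_n:=h(\cdot,x_n)$. This sequence is admissible in case $(\beta)$, by \eqref{eq:growth} and Lemma \ref{lem:step}(2) with $G=f(e,\cdot)-f(e,z)$ and $M=cL(e)$. Its means are
\[
m_n:=\int g_n\,d\mu=\frac{F(x_n)-\min F}{r^2(x_n)}\geq0.
\]
Thus \eqref{eq:principle} applies, and $d(x_n,z)$ and $\sum_n\lambda_ng_n(\xi_{n+1})$ converge a.s. Lemma \ref{lem:series} now gives $\sum_n\lambda_nm_n<\infty$, and Lemma \ref{lem:tauber} gives $m_n\to0$, both a.s. Since $r(x_n)$ is a.s.\ bounded, the assertions on $F(x_n)$ follow. By weak lower semicontinuity of $F$, a.s.\ every weak cluster point lies in $Z$. Lemma \ref{lem:opial} finishes the proof.
\end{proof}

In case $(\alpha)$, the sequence $h(\cdot,x_n)$ need not be admissible, and we work with minorants. Let $Jy$ denote the minimizer of $F+\frac12d^2(y,\cdot)$. The next lemma is related to the interchange of subdifferential and integral in \cite[Theorem 6.15]{Pischke2026b}, which assumes that the tangent cones are entire Hilbert spaces. The one-sided statement that we need does not require this.

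\begin{lemma}\label{lem:linear}
Let $X$ be a separable Hilbert-Hadamard space, $y\in X$ and $v:=Jy$. There is a measurable $\phi:E\to H_v$ with $\|\phi\|\le(1+d(v,p))L$ such that, for almost every $e$ and all $x\in X$,
\begin{gather}
f(e,x)\geq f(e,v)+\langle\phi(e),\log_vx\rangle,\label{eq:minorant}\\
2\Big\langle\int\phi\,d\mu,\log_vx\Big\rangle\geq d^2(y,v)+d^2(x,v)-d^2(x,y).\label{eq:meanminorant}
\end{gather}
\end{lemma}

\begin{proof}
Put $M(e):=(1+d(v,p))L(e)$ and
\[
D_e(t\log_vx):=\lim_{s\downarrow0}\frac{f(e,\gamma_x(ts))-f(e,v)}s.
\]
By convexity the limit exists, and $D_e(\log_vx)\le f(e,x)-f(e,v)$. By \eqref{A2} and \eqref{eq:tangent}, $D_e$ is well defined and $M(e)$-Lipschitz. It thus extends to a positively homogeneous function on $T_vX$, measurable in $e$.

To see that $D_e$ is convex, let $\eta=t\log_vx$ and $\eta'=t'\log_vx'$, and let $m_s$ be the midpoint of $\gamma_x(ts)$ and $\gamma_{x'}(t's)$. As $\log_v$ is nonexpansive, $s^{-1}\log_vm_s$ is within $\frac12\|\eta-\eta'\|+o(1)$ of both $\eta$ and $\eta'$. It therefore tends to $(\eta+\eta')/2$. Now $D_e(s^{-1}\log_vm_s)\le(f(e,m_s)-f(e,v))/s$, so convexity of $f(e,\cdot)$ gives $D_e((\eta+\eta')/2)\le(D_e(\eta)+D_e(\eta'))/2$. By continuity, $D_e$ is convex.

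Minimality of $v$, dominated convergence and \eqref{eq:tangent} show that
\begin{equation}\label{eq:opt}
\int D_e(\zeta)\,d\mu(e)\geq\langle\log_vy,\zeta\rangle\qquad(\zeta\in T_vX).
\end{equation}
For $\eta\in H_v$ let $P_e(\eta):=\inf_{\zeta\in T_vX}\{D_e(\zeta)+M(e)\|\eta-\zeta\|\}$. This is a sublinear $M(e)$-Lipschitz extension of $D_e$, measurable in $e$ by separability. Put $P:=\int P_e\,d\mu(e)$ and
\[
P'(\eta):=\inf_{\zeta\in T_vX}\{P(\eta+\zeta)-\langle\log_vy,\zeta\rangle\}.
\]
Then $P'$ is sublinear, and $-P(-\eta)\le P'(\eta)\le P(\eta)$ by \eqref{eq:opt}. The Hahn--Banach theorem provides $a\in H_v$ with $\langle a,\cdot\rangle\le P'\le P$. Taking $\eta=-\zeta$ shows that $\langle a,\zeta\rangle\geq\langle\log_vy,\zeta\rangle$ on $T_vX$.

By Strassen's theorem, $a=\int\phi\,d\mu$ with $\langle\phi(e),\cdot\rangle\le P_e$ outside a null set, on which we put $\phi=0$. This gives $\|\phi\|\le M$ and \eqref{eq:minorant}. Finally,
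\[
2\langle a,\log_vx\rangle\geq2\langle\log_vy,\log_vx\rangle=d^2(y,v)+d^2(x,v)-\|\log_vx-\log_vy\|^2,
\]
which implies \eqref{eq:meanminorant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alpha}]
Fix $z\in Z$. For $y\in X$, take $v=Jy$ and $\phi$ from Lemma \ref{lem:linear}, and set
\[
g_n^y(e):=\frac{f(e,v)-f(e,z)+\langle\phi(e),\log_vx_n\rangle}{r^2(x_n)}.
\]
This is the inner product in $\RR\oplus H_v$ of $(1,\log_vx_n)/r^2(x_n)$ with $(f(e,v)-f(e,z),\phi(e))$. The norm of the second vector is at most a constant times $L(e)$. Lemma \ref{lem:step}(2) applies to $G=(1,\log_v)$ with $M=2+d(v,z)$. So, after rescaling the two factors, $(g_n^y)$ is admissible in case $(\alpha)$. By Lemma \ref{lem:linear} and $F(v)\geq F(z)$, we have a.s.
\begin{equation}\label{eq:gy}
g_n^y(\xi_{n+1})\le h(\xi_{n+1},x_n),\qquad
\int g_n^y\,d\mu\geq\frac{d^2(y,Jy)+d^2(x_n,Jy)-d^2(x_n,y)}{2r^2(x_n)}.
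\end{equation}

First take $y=z$. As $Jz=z$, the mean in \eqref{eq:gy} is nonnegative. By \eqref{eq:principle}, $d(x_n,z)$ and $\sum_n\lambda_nh(\xi_{n+1},x_n)$ converge a.s.

For general $y$, we may now apply Lemma \ref{lem:tauber} to $(g_n^y)$ with $s_n=\lambda_nh(\xi_{n+1},x_n)$. Since $r(x_n)$ is bounded, we obtain a.s.
\begin{equation}\label{eq:J}
\limsup_n\big(d^2(x_n,Jy)-d^2(x_n,y)\big)\le-d^2(y,Jy).
\end{equation}
Almost surely, this holds for all $y$ in a countable dense set. It then holds for all $y\in X$, because $J$ is continuous and $(x_n)$ is bounded. If a subsequence $(x_{n_k})$ converges weakly to $y$, then \eqref{eq:J} gives
\[
\limsup_kd^2(x_{n_k},Jy)\le\limsup_kd^2(x_{n_k},y)-d^2(y,Jy).
\]
As $y$ is the asymptotic center of this subsequence, $Jy=y$, that is, $y\in Z$. We conclude by Lemma \ref{lem:opial}.
\end{proof}

\subsection{Derivation of the special cases}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
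By the Cauchy--Schwarz inequality, $\sum_n\lambda_n\Lambda_n(u)\le\tau(u)\sum_n\lambda_n^2$. This gives (1).

Now let $\lambda_n=(n+1)^{-1/q}$ with $1\le q<2$. Fix $u$ and put $R:=\tau Q\geq1$. We claim that
\[
\min\{1,R\lambda_n\}\le\min\{1,Q\Lambda_n\}\le2\min\{1,R\lambda_n\}.
\]
For the lower bound, note that $\Lambda_n\geq\lambda_0=1$ if $n<\tau$, and $\Lambda_n\geq\tau\lambda_n$ otherwise. For the upper bound, note that $\Lambda_n\le2\tau\lambda_n$ if $n+1\geq2\tau$, and $R\lambda_n>1/2$ otherwise. Splitting the sum at $n+1=R^q$ shows that $\sum_n\lambda_n\min\{1,R\lambda_n\}$ is comparable to $R^{q-1}$ if $q>1$, and to $\log(1+R)$ if $q=1$, with constants depending only on $q$. Multiplying by $Q(u)$ and integrating proves (2) and (3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:split}]
If the initial law is uniform, the chain is stationary and $\beta_k$ decays geometrically. We can take $Q$ constant, so Theorem \ref{thm:beta} applies by Proposition \ref{prop:explicit}(1). For any other initial law, the law of the chain is absolutely continuous with respect to the stationary one.
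\end{proof}

\subsection{Derivation of the divergence results}

In both constructions we complete the probability spaces, which changes no mixing coefficient. The first one uses a Poisson family of time intervals, as in the infinite-server queue.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For centred samples we have $F\equiv0$ and $x_N=x_0-\sum_{n<N}\lambda_n\xi_{n+1}$. Also, $\Ser=\infty$ forces $\sum_n\lambda_n=\infty$. So we have to make the series $\sum_n\lambda_n\xi_{n+1}$ diverge.

\emph{The construction.} Let $\Pi$ be a Poisson process on $\ZZ\times(0,1)$ whose intensity $\nu$ equals $du/(2\tau(u))$ on each fibre $\{m\}\times(0,1)$. Attach independent fair signs $\sigma_y$ to its points. We say that $y=(m,u)$ \emph{covers} the integers in $[m,m+\tau(u))$, and we give it the weight
\[
a(y):=Q(u)\sum_{m\le n<m+\tau(u)}\lambda_n.
\]
The second coordinates of the points covering a given $n$ form a Poisson process of intensity $du/2$. In particular, $n$ is uncovered with probability $e^{-1/2}>1/2$. If $n$ is covered, let $y_n=(m,u)$ be the covering point with the smallest $u$, and put $Y_n:=Q(u)$. Otherwise put $Y_n:=0$. We will use one of the two sequences
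\[
\text{(I)}\quad\xi_{n+1}:=\sigma_{y_n}Y_n,\qquad\qquad\text{(II)}\quad\xi_{n+1}:=\frac{Y_n-\EE Y_n}{\int_0^1Q\,du},
\]
where (I) means $0$ if $n$ is uncovered. We have $\PP(Y_n>s)\le\frac12|\{Q>s\}|$. Both sequences are therefore integrable, stationary and centred, with $|\xi_{n+1}|\le\max\{1,Y_n\}$. It follows that $Q$ dominates $L$.

\emph{Mixing.} The variables $\xi_{i+1}$ with $i\le n$ depend only on the signed points with $m\le n$. Those with $i\geq n+k$ depend only on the signed points with $m>n$ and on those in the set $D$ of points covering both $n$ and $n+k$. Here
\[
\nu(D)=\int_0^1\frac{(\tau(u)-k)^+}{2\tau(u)}\,du\le\frac{b_k}2.
\]
Recompute the second group of variables using an independent copy of the signed process on $D$. The result has the same law and is independent of the first group. It differs from the original with probability at most $2\nu(D)\le b_k$. Hence $\beta_k\le b_k$. Since this coupling concerns the whole future and $b_k\to0$, every tail event of $(\xi_n)$ is independent of each $\FF_n$, and so has probability $0$ or $1$. It thus suffices to show that the series does not converge a.s.

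\emph{Reformulation of $\Ser=\infty$.} Fix $u$ and $m_0\in\ZZ$, and let $a_i:=a(m_0+i\tau,u)$ for $i\in\ZZ$. If $(m_0+i\tau,u)$ covers $n$, then $Q\Lambda_n\le a_{i-1}+a_i$. Using $s\min\{1,t\}\le\psi(s)+\psi(t)$, we get
\[
\sum_n\lambda_nQ\min\{1,Q\Lambda_n\}\le\sum_ia_i\min\{1,a_{i-1}+a_i\}\le3\sum_i\psi(a_i).
\]
Averaging over $m_0\in\{0,\dots,\tau-1\}$ and integrating over $u$ gives $\Ser\le6\int\psi(a)\,d\nu$. Hence $\int\psi(a)\,d\nu=\infty$.

\emph{First case: $\int\min\{1,a^2\}\,d\nu=\infty$.} We use (I). For $y=(m,u)\in\Pi$ let
\[
\tilde a(y):=Q(u)\sum_{n:\,y_n=y}\lambda_n\le a(y).
\]
If a fixed point $y$ with $a(y)>0$ is added to $\Pi$, then each $n$ that it covers has $y_n=y$ with probability at least $1/2$. The ratio $\vartheta:=\tilde a(y)/a(y)\in[0,1]$ therefore has $\EE\vartheta^2\geq1/4$. Also $\min\{1,\tilde a^2\}\geq\vartheta^2\min\{1,a^2\}$. Put
\[
T_k:=\sum_{y\in\Pi,\ |m|\le k}\min\{1,\tilde a^2(y)\},\qquad t_k:=\int_{\{|m|\le k\}}\min\{1,a^2\}\,d\nu.
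\]
The numbers $t_k$ are finite and tend to infinity. The Mecke formula gives $\EE T_k\geq t_k/4$. Comparison with the Poisson sum of $\min\{1,a^2\}$ gives $\EE T_k^2\le t_k^2+t_k$. By the Paley--Zygmund inequality, $\liminf_k\PP(T_k\geq t_k/8)\geq1/64$. So $\sum_{y\in\Pi}\tilde a^2(y)=\infty$ with positive probability.

Given $\Pi$, the partial sum $S_N:=\sum_{n<N}\lambda_n\xi_{n+1}$ is a finite linear combination of independent signs. Its conditional variance $v_N$ increases to $\sum_y\tilde a^2(y)$, and its conditional fourth moment is at most $3v_N^2$. Thus $\PP(S_N^2\geq v_N/2\mid\Pi)\geq1/12$, again by the Paley--Zygmund inequality. Therefore $(S_N)$ is not bounded in probability.

\emph{Second case: $\int\min\{1,a^2\}\,d\nu<\infty$.} Now
\[
\nu(a>1)<\infty,\qquad\int_{\{a\le1\}}a^2\,d\nu<\infty,\qquad\int_{\{a>1\}}a\,d\nu=\infty.
\]
We use (II). Define $Y_n'\le Y_n$ in the same way as $Y_n$, but from the points with $a\le1$ only. Almost surely only finitely many points are discarded, so $\sum_n\lambda_n(Y_n-Y_n')<\infty$ a.s.

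The variable $G_N:=\sum_{n<N}\lambda_nY_n'$ is bounded by $N$. Adding a point $y$ changes it by at most $a(y)1_{\{a(y)\le1\}}$. By the Poincar\'e inequality, $\sup_N\operatorname{Var}G_N<\infty$.

On the other hand, consider the event that exactly one point covers $n$ and that this point has $a>1$. It shows that
\[
\EE(Y_n-Y_n')\geq\frac12\int_{\{a>1\}}Q(u)1_{\{y\text{ covers }n\}}\,d\nu(y).
\]
Hence $\sum_n\lambda_n\EE(Y_n-Y_n')\geq\frac12\int_{\{a>1\}}a\,d\nu=\infty$. Altogether,
\[
\sum_{n<N}\lambda_n(Y_n-\EE Y_n)=(G_N-\EE G_N)+\sum_{n<N}\lambda_n(Y_n-Y_n')-\sum_{n<N}\lambda_n\EE(Y_n-Y_n')
\]
tends to $-\infty$ in probability.
\end{proof}

The last construction exploits the fact that a random walk on an expander decorrelates in a few steps, whereas its direction in a suitable cone stays almost constant for as long as we wish.

\begin{proof}[Proof of Theorem \ref{thm:expander}]
Choose an integer $s\geq1$ with $(\sqrt5/3)^s\le\theta$. Put $t_n:=\sum_{k<n}\lambda_k$, choose integers $N_1<N_2<\cdots$ with $t_{N_j}\geq4^j$, and let $R_j:=3sN_j$. For each $j\geq1$, take a $6$-regular Ramanujan graph as in Section 2, with vertex set $E_j$ and girth greater than $2R_j+3$. Give each edge the length $\pi/R_j$.

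\emph{The cones.} The resulting metric graph $\Sigma_j$ has no cycle shorter than $2\pi$, so it is a $\mathrm{CAT}(1)$ space. By Berestovskii's theorem \cite[Theorem II.3.14]{BH1999}, its Euclidean cone $C_j$ is a Hadamard space. The points of $C_j$ have the form $x=ty$ with $|x|:=t\geq0$ and $y\in\Sigma_j$, and
\[
d^2(ty,t'y')=t^2+t'^2-2tt'\cos\angle(y,y'),\qquad\angle:=\min\{\pi,d_{\Sigma_j}\}.
\]
For $w\in E_j$, the Busemann function
\[
B_w(ty):=\lim_{t'\to\infty}(d(ty,t'w)-t')=-t\cos\angle(y,w)
\]
is convex and $1$-Lipschitz.

For $k\le R_j+1$, a combinatorial ball of radius $k$ has $(3\cdot5^k-1)/2$ vertices. So a ball of radius $R_j$ contains at most one fifth of $E_j$. Every vertex $w$ with $\angle(y,w)<\pi$ lies in such a ball around a vertex nearest to $y$. Therefore
\begin{equation}\label{eq:coercive}
\frac1{\#E_j}\sum_{w\in E_j}B_w(x)\geq\Big(\frac45-\frac15\Big)|x|=\frac35|x|\qquad(x\in C_j).
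\end{equation}

Let $\gamma$ be the unit-speed ray from $x\in C_j$ that stays at bounded distance from $t\mapsto tw$; see \cite[Proposition II.8.2]{BH1999}. For $w'\in E_j$, the function $t\mapsto B_{w'}(\gamma(t))+t\cos\angle(w,w')$ is convex and bounded on $[0,\infty)$. It is therefore nonincreasing, and
\begin{equation}\label{eq:ray}
B_{w'}(\gamma(t))\le B_{w'}(x)-t\cos\angle(w,w').
\end{equation}
As $B_w$ is $1$-Lipschitz, the function $tB_w+\frac12d^2(x,\cdot)$ is bounded below by $tB_w(x)-t^2/2$. By \eqref{eq:ray} with $w'=w$, this value is attained at $\gamma(t)$. So $\gamma(t)$ is the proximal point of $x$ for $B_w$ with step size $t$.

\emph{The problem.} Let $X$ be the set of all $x=(x^j)\in\prod_jC_j$ with $\sum_j|x^j|^2<\infty$, and let $d^2(x,y):=\sum_jd^2(x^j,y^j)$. This space is complete and separable. Its geodesics are formed coordinatewise, and \eqref{eq:CN} follows by summation. Let $o$ be the sequence of apices. Let $E:=\prod_jE_j$ carry the product $\mu$ of the uniform measures, and put
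\[
f(e,x):=\sum_{j\geq1}2^{-j}B_{e^j}(x^j).
\]
This is a normal convex integrand, and it is $1$-Lipschitz in $x$ by the Cauchy--Schwarz inequality. We have $F(o)=0$, and $F(x)\geq\frac35\sum_j2^{-j}|x^j|$ by \eqref{eq:coercive}. This proves (1).

Let the coordinates $(\xi_n^j)_n$ be independent stationary chains, each making $s$ steps of the simple random walk on $E_j$ per unit of time. Finite products of eigenfunctions of the coordinate chains form an orthonormal eigenbasis of $L^2(\mu)$ for the product chain. Apart from the constant function, all its elements have real eigenvalues of modulus at most $\theta$. This gives the norm bound in (2), and $\alpha_k\le\theta^k$ follows from the Markov property.

\emph{The iterates.} The minimization in \eqref{SPPA} separates over the coordinates. Thus $x_{n+1}^j$ is the proximal point of $x_n^j$ for $B_{\xi_{n+1}^j}$ with step size $2^{-j}\lambda_n$. Put $w:=\xi_1^j$. For $n<N_j$ we have $\angle(\xi_{n+1}^j,w)\le sn\pi/R_j\le\pi/3$, so \eqref{eq:ray} gives
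\[
B_w(x_{n+1}^j)\le B_w(x_n^j)-2^{-j-1}\lambda_n.
\]
For $j\geq2$ and $N_{j-1}<n\le N_j$, it follows that
\[
d(x_n,o)\geq-B_w(x_n^j)\geq2^{-j-1}t_n-d(x_0,o)\geq2^{j-3}-d(x_0,o).
\]
This proves (3).
\end{proof}

\end{document}
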